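\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[top=27mm,bottom=27mm,left=25mm,right=25mm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\std}{\mathrm{std}}
\newcommand{\cqfd}{\hspace*{\fill}$\blacksquare$}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Simulation of multiplicative chaos using random Fourier features:\\
feature thresholds for the log-stationary\\ fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
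The simulation of a log-normal random measure from $M$ random Fourier features (RFF) is analyzed when the variance $L$ of the log-field is large. A comparison inequality is established for nonnegative, radially nonincreasing covariances in any dimension. If $L/M$ is small and each exponentiated feature is divided by its average over the phase, then the simulated mass lies, for a class of convex test functions, between two Gaussian chaoses whose covariances differ by a relative amount $O(L/M)$. For subcritical log-correlated covariances of this type, the error in law is therefore $O(L/M)$: the number of modes only has to outgrow the logarithm of the resolution. With Gaussian weights and the standard normalization, the error is of order $L^2/M$ instead, and the measure collapses when $M\ll L^2$. The one-dimensional Log S-fBM model, where $L$ is of order $1/H$, is then treated at every intermittency $\lambda$. For small $H$ and $M\ge C/H$, the error on the logarithm of a moment of order $p\in(3/4,1)$ of the integrated variance has exact order $1/(MH)$ if $\lambda^2<2$ and $1/(MH^2)$ if $\lambda^2>2$. At $\lambda^2=2$ it passes from large to small at $M=H^{-4/3}$, up to logarithmic factors. For $\lambda^2<2$, all limits in law of both schemes as $H\to0$ are identified, and a multiscale choice of features is shown to have error $O(1/M)$ uniformly in $H\in[0,1/4]$.
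\end{abstract}

\section{Introduction}

A log-normal volatility model is specified by a centered stationary Gaussian process $\omega$ with covariance $K$. In the absence of leverage, prices depend on $\omega$ through the integrated variance, that is, through the random measure:
\begin{equation}\label{eq:measure}
\mu(dt)=e^{\omega(t)-L/2}\,dt,\qquad L:=K(0).
\end{equation}
The log-stationary fractional Brownian motion (Log S-fBM) model of \citet{wu} corresponds to the kernel:
\begin{equation}\label{eq:sfbm}
K_H(t)=\frac{\lambda^2}{2H(1-2H)}\Big(1-|t/T|^{2H}\Big)_+ .
\end{equation}
As $H\to0$, the variance $L$ diverges and $K_H$ tends to $\lambda^2\log_+(T/|t|)$. This is the kernel of the multifractal random measure of \citet{bacry}, a Gaussian multiplicative chaos in the sense of \citet{kahane}, which is nonzero exactly when $\lambda^2<2$. The model was designed to reach this limit, and exponents near $H=0.01$ are reported for single stocks.

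\citet{zl} propose to replace $K_H$ by its random Fourier features (RFF) approximation $\hat K_M(t)=\frac LM\sum_{m\le M}\cos(\eta_mt)$ \citep{rahimi}, where the $\eta_m$ follow the spectral distribution. They use $\hat K_M$ as the kernel of a stochastic Volterra equation, and observe that the accuracy deteriorates as $H$ decreases. Their work raises a question about the Log S-fBM model itself. Suppose that $\omega$ is replaced by the field:
\begin{equation}\label{eq:field}
\omega_M(t)=\sqrt{2L/M}\,\sum_{m=1}^MR_m\cos(\eta_m\cdot t+\phi_m),
\end{equation}
with uniform phases and $\E R_m^2=1$. How many features are needed to recover the law of $\mu$ when $H$ is small?

The field \eqref{eq:field}, which goes back to \citet{kraichnan} and \citet{shinozuka}, has covariance $K$ for every $M$ and becomes Gaussian as $M\to\infty$ with $K$ fixed. This does not answer the question. When $L$ is large, $\mu$ is carried by points where $\omega$ makes a large deviation, and a short sum of cosines does not have the spatial independence of $\omega$.

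Earlier work falls into three groups. For Gaussian approximations, \citet{shamov} proves convergence to the chaos under uniform integrability and convergence of the kernels, and \citet{hager} treat fractional fields as $H\to0$. Non-Gaussian chaos has been studied for series whose terms become small at fine scales, by \citet{junnila}, \citet{fan}, \citet{kim}, \citet{basu} and \citet{hu}; see also the sufficient conditions of \citet{bufetov}. In \eqref{eq:field}, by contrast, all terms have the same size and only a few fall in each octave. Finally, Lindeberg's replacement method applies to partition functions \citep{chatterjee,carmona,csz}. Its usual form for free energies adds up the moments of the summands. Here this gives an error $O(L^2/M)$, which says nothing when $M\ll L^2$.

The present paper contains the following results:
\begin{itemize}
\item We prove a comparison inequality of Kahane's type between exponentiated Fourier features and Gaussian fields (Theorem~\ref{thm:comparison}). It requires small features and nonnegative correlations that decrease along rays. Its constants do not depend on the dimension, the number of features or the total variance.
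\item For such kernels in the subcritical log-correlated range, we deduce an error in law $O(L/M)$ when each feature is normalized separately (Theorem~\ref{thm:subcritical}). The Gaussian field with covariance $\hat K_M$, normalized as in \eqref{eq:measure}, needs $M\gg L^2$ (Proposition~\ref{prop:standard}).
\item For the one-dimensional Log S-fBM model with $H$ small and $M\ge C/H$, we determine how many features are needed for the moments of order $p\in(3/4,1)$ of the integrated variance. The answer is $H^{-1}$ for $\lambda^2<2$, $H^{-4/3}$ up to logarithms for $\lambda^2=2$, and $H^{-2}$ for $\lambda^2>2$ (Theorem~\ref{thm:thresholds}).
\item For $\lambda^2<2$, we identify all limits of the simulated measures as $H\to0$ (Theorem~\ref{thm:limits}). We also give a multiscale scheme with error $O(1/M)$ uniformly in $H\in[0,1/4]$ (Theorem~\ref{thm:multiscale}).
\end{itemize}

Section~\ref{sec:general} treats general kernels, Section~\ref{sec:sfbm} treats the Log S-fBM model, and Section~\ref{sec:conclusion} concludes. The proofs are gathered in the appendices.

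\section{Simulation of log-normal measures using Random Fourier Features}\label{sec:general}

\subsection{Log-normal measures}

Let $\sigma$ be a compactly supported probability measure on $\R^d$. Given a continuous stationary covariance $K$, let $G_K$ be a jointly measurable centered Gaussian field with this covariance, and set:
\[
Z[K]:=\int e^{G_K(t)-K(0)/2}\,\sigma(dt).
\]
Let $\mathcal F$ be the set of $f\in C^4(\R)$ with $|f^{(j)}|\le1$ for $1\le j\le4$. We compare positive random variables through:
\[
\dist(Z,Z'):=\sup_{f\in\mathcal F}\big|\E f(\log Z)-\E f(\log Z')\big|.
\]
Convergence for $\dist$ implies convergence in law. The Black--Scholes price of a call with a fixed strike, as a function of the logarithm of the total variance, is a multiple of an element of $\mathcal F$. Hence $\dist$ also controls call prices in models without leverage.

\begin{defn}
A continuous stationary covariance $K$ with $K(0)>0$ is \textit{admissible} if $0\le K(kt)\le K(t)$ for all $t\in\R^d$ and all integers $k\ge1$.
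\end{defn}

Every nonnegative covariance that is nonincreasing along rays is admissible. This covers the Mat\'ern, exponential power and generalized Cauchy kernels in all dimensions. It also covers the isotropic S-fBM kernel in dimensions $1$ and $2$ when $H\le1/4$, where it is positive definite by \citet{zl}.

\subsection{Random Fourier Features representation}

Let $\rho$ be an admissible covariance with $\rho(0)=1$ and let $v>0$. Take three independent variables: a frequency $\eta$ with $\E e^{i\eta\cdot t}=\rho(t)$, a phase $\phi$ uniform on $[0,2\pi)$, and an amplitude $R\ge0$. Throughout, either $R=1$ (\textit{fixed amplitudes}) or $R^2$ is exponential with mean one (\textit{Gaussian weights}). The \textit{Fourier factor} with variance $v$ and correlation $\rho$ is:
\begin{equation}\label{eq:factor}
F(t):=\frac{\exp\big(aR\cos(\eta\cdot t+\phi)\big)}{I_0(aR)},\qquad a:=\sqrt{2v}.
\end{equation}
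Here $I_k$ is the modified Bessel function, and $I_0(aR)$ is the average of the numerator over $\phi$. Given independent Fourier factors $F_1,\dots,F_M$ with variances $v_m$ and correlations $\rho_m$, we set:
\[
\mu_M(dt):=\prod_{m=1}^MF_m(t)\,dt,\qquad Z_M:=\int\prod_{m=1}^MF_m(t)\,\sigma(dt).
\]
The \textit{plain scheme} for $K$ takes $v_m=L/M$ and $\rho_m=K/L$. Its exponent is the field \eqref{eq:field}.

With Gaussian weights, \eqref{eq:field} is, given the frequencies, a Gaussian field with covariance $\hat K_M$. It is then natural to keep the normalization of \eqref{eq:measure}, which gives the \textit{standard scheme}:
\[
\mu_M^{\std}(dt):=e^{\omega_M(t)-L/2}\,dt,\qquad Z_M^{\std}:=\int e^{\omega_M(t)-L/2}\,\sigma(dt).
\]
The two schemes differ only by a random scalar:
\begin{equation}\label{eq:Xi}
\mu_M^{\std}=\Xi\,\mu_M,\qquad \Xi:=e^{-L/2}\prod_{m=1}^MI_0(aR_m).
\end{equation}

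\subsection{Comparison with Gaussian fields}

For $B\ge1$, let $\mathcal C_B$ be the set of $\Psi\in C^4(0,\infty)$ such that:
\[
\Psi''>0,\qquad |z\Psi'''(z)|\le B\,\Psi''(z),\qquad |z^2\Psi''''(z)|\le B^2\,\Psi''(z).
\]
It contains $-\log z$ if $B\ge3$, and $z^p/(p(p-1))$ if $p\notin\{0,1\}$ and $B\ge|p|+3$. The next two results are proved in Appendix~\ref{app:comparison}.

\begin{thm}\label{thm:comparison}
The following claims hold for every $d$, $\sigma$ and $M$, and all admissible correlations.
\begin{enumerate}
\item For each $B\ge1$ there is a constant $A$, depending only on $B$, with the following property. Suppose that $Av_m\le1/2$ for all $m$, and put $K^\pm:=\sum_m(1\pm Av_m)\,v_m\rho_m$. Then:
\begin{equation}\label{eq:sandwich}
\forall\,\Psi\in\mathcal C_B,\qquad \E\Psi(Z[K^-])\le\E\Psi(Z_M)\le\E\Psi(Z[K^+]).
\end{equation}
\item For each $p\in(3/4,1)$ there are $c,C>0$, depending only on $p$, such that the plain scheme with $v:=L/M\le 1/(2C)$ satisfies:
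\begin{equation}\label{eq:strict}
\E\,Z[(1-cv)K]^p\le\E\,Z_M^p\le\E\,Z[(1-Cv)K]^p .
\end{equation}
\end{enumerate}
\end{thm}

The proof replaces the factors one at a time, as in Lindeberg's method, but does not add up the errors. Each error is a small multiple of the second-order term of the same step, so it can be absorbed in a small change of variance. Trading a perturbation against a change of parameter is an idea familiar from \citet{ag}. Claim 2 says that, for these moments, using $M$ features amounts to lowering the covariance by a fraction of exact order $L/M$.

\begin{cor}\label{cor:distance}
In the setting of Claim 1 with $B=12$, one has $\dist(Z_M,Z[K^+])\le3\,\dist(Z[K^-],Z[K^+])$.
\end{cor}

The simulation error is thus bounded by a quantity that involves Gaussian fields only.

\subsection{Quantitative estimates}

We now consider the subcritical log-correlated setting:
\[
\boldsymbol{\mathcal H}:\quad
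\begin{cases}
K(t)\le\gamma^2\log_+(1/|t|)+b\ \text{ for all $t$, with } \gamma^2<2d,\\
\sigma\ \text{has a density on $[0,1]^d$ with values in }[1/\Lambda,\Lambda].
\end{cases}
\]

\begin{thm}\label{thm:subcritical}
Let $K$ be admissible and assume $\boldsymbol{\mathcal H}$. There is a constant $C$, depending only on $(d,\gamma,b,\Lambda)$, such that the plain scheme with $M\ge CL$ satisfies:
\begin{enumerate}
\item $\dist(Z_M,Z[K])\le CL/M$.
\item For every $f\in\mathcal F$,
$\ \big\|\E[f(\log Z_M)\mid\eta_1,\dots,\eta_M]-\E f(\log Z[K])\big\|_{\mathcal L^2}\le C\sqrt{L/M}$.
\end{enumerate}
\end{thm}

A logarithmic kernel regularized at distance $r$ has $L\approx\gamma^2\log(1/r)$. Its chaos is therefore reproduced by $M\gg\log(1/r)$ plane waves, whereas a Fourier series at that resolution has about $r^{-d}$ terms. By Claim 2, the frequencies may be drawn once and reused.

\begin{prop}\label{prop:standard}
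The standard scheme satisfies the following.
\begin{enumerate}
\item There is a universal $c>0$ such that $\E\sqrt{Z_M^{\std}}\le\exp\big(-c\min(L^2/M,L)\big)$ for all $K$, $\sigma$ and $M$.
\item Under the assumptions of Theorem~\ref{thm:subcritical}, there are $c,C>0$ depending only on $(d,\gamma,b,\Lambda)$ such that, for $L\ge C$ and $M\ge CL$:
\[
cL^2/M\le\dist(Z_M^{\std},Z[K])\le CL^2/M .
\]
\end{enumerate}
\end{prop}

Both proofs are in Appendix~\ref{app:error}. With Gaussian weights, $\omega_M$ has exactly the right covariance and the right one-point law. Its exponential nevertheless loses all its mass when $L\to\infty$ and $M\ll L^2$. In the range $L\ll M\ll L^2$, dividing by the scalar $\Xi$ of \eqref{eq:Xi} repairs it.

\section{The Log stationary fractional Brownian motion model}\label{sec:sfbm}

\subsection{Overview}

In this section $d=1$, $T=1$, $\lambda>0$ is fixed, and $\alpha:=2H\le1/2$. Measures are restricted to $[0,1]$, and $\sigma$ is the Lebesgue measure on $[0,1]$. A direct integration shows that \eqref{eq:sfbm} is a mixture of triangular kernels:
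\begin{equation}\label{eq:mixture}
K_H(t)=\int_{(0,1]}\Big(1-\frac{|t|}h\Big)_+\Pi(dh),\qquad
\Pi(dh):=\lambda^2h^{\alpha-1}dh+\frac{\lambda^2}{1-\alpha}\,\delta_1(dh).
\end{equation}
This is the covariance form of the time-scale construction of \citet{wu}. As for any kernel of P\'olya type \citep{devroye}, it gives an exact spectral sampler. One draws a \textit{scale} $h$ from $\Pi/L$ and an independent $Y$ with density $(1-\cos y)/(\pi y^2)$, and sets $\eta=Y/h$.

We call $(e^{-j-1},e^{-j}]$ the $j$th \textit{level} of scales, for $j\ge0$. We write $K_H^{(\ell)}$ for the part of \eqref{eq:mixture} that comes from the levels $j<\ell$. Formula \eqref{eq:mixture} makes sense at $H=0$, where it gives $K_0=\lambda^2\log_+(1/|t|)$. For $\lambda^2<2$, the multifractal random measure $\mu^{*}$ is the martingale limit of the measures \eqref{eq:measure} with kernels $K_0^{(\ell)}$. We write $Z[K_0]$ for the corresponding limit of $Z[K_0^{(\ell)}]$.

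\subsection{Error bounds at every intermittency}

When $\lambda^2\ge2$, the integrated variance tends to zero with $H$, so errors have to be measured in relative terms. We use:
\[
\mathcal E_p(H,M):=\log\frac{\E\,Z_M^p}{\E\,Z[K_H]^p}.
\]

\begin{thm}\label{thm:thresholds}
Let $p\in(3/4,1)$. There are $H_0,c,C>0$, depending only on $(\lambda,p)$, such that the plain scheme with $0<H\le H_0$ and $M\ge C/H$ satisfies:
\begin{align*}
&\text{if }\lambda^2<2: & \frac c{MH}&\le\mathcal E_p\le\frac C{MH},\\[3pt]
&\text{if }\lambda^2=2: & p\log\frac{c}{MH^{4/3}\log^{1/3}(1/H)}&\le\mathcal E_p\le\frac{C\log^{2/3}(1/H)}{MH^{4/3}}+CH,\\[3pt]
&\text{if }\lambda^2>2: & \frac c{MH^2}&\le\mathcal E_p\le\frac C{MH^2}.
\end{align*}
\end{thm}

The proof is in Appendix~\ref{app:thresholds}. The exponent $4/3$ has a simple interpretation. By \eqref{eq:mixture}, level $j$ has squared intermittency close to $\lambda^2e^{-2Hj}$. At $\lambda^2=2$, this decay takes effect around the level $H^{-2/3}$, and the model behaves like a chaos at distance $H^{1/3}$ from criticality. By \eqref{eq:strict}, the features add a distance of order $1/(MH)$. The two distances agree at $M=H^{-4/3}$.

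\subsection{The multifractal limit of the schemes}

For $\kappa\in(0,\infty)$, take a Poisson process of scales on $(0,1]$ with intensity $2\kappa(dh/h+\delta_1)$. Attach to each scale $h$ an independent Fourier factor with variance $\lambda^2/(2\kappa)$ and correlation $(1-|t|/h)_+$. The product of the factors with $h>e^{-\ell}$ is a positive martingale in $\ell$. Let $\mu^{(\kappa)}$ be the almost sure weak limit of the measures with these densities.

\begin{thm}\label{thm:limits}
Let $\lambda^2<2$ and let $H\to0$ with $M=M(H)\ge1$. The following convergences hold in law, for the weak topology on finite measures on $[0,1]$.
\begin{enumerate}
\item If $MH\to\kappa\in[0,\infty]$, the plain scheme satisfies:
\[
\mu_M\longrightarrow
\begin{cases}
\text{the Lebesgue measure},&\kappa=0,\\
\mu^{(\kappa)},&0<\kappa<\infty,\\
\mu^*,&\kappa=\infty.
\end{cases}
\]
The measure $\mu^{(\kappa)}$ has expected mass one, and its law differs from that of $\mu^*$.
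\item If $MH^2\to\kappa'\in[0,\infty]$, the standard scheme satisfies:
\[
\mu^{\std}_M\longrightarrow
\begin{cases}
0,&\kappa'=0,\\
e^{\varsigma N-\varsigma^2/2}\mu^*,&0<\kappa'<\infty,\\
\mu^*,&\kappa'=\infty,
\end{cases}
\]
where $\varsigma^2=\lambda^4/(16\kappa')$ and $N$ is a standard Gaussian variable independent of $\mu^*$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:limits}. Passing to subsequences, we see that the plain scheme converges to $\mu^*$ if and only if $MH\to\infty$, and the standard scheme if and only if $MH^2\to\infty$.

\subsection{Multiscale features}

The plain scheme spreads its features over about $1/H$ levels, although for $\lambda^2<2$ the influence of a level decays geometrically. Logarithmic stratification of the spectrum, as used for turbulent fields by \citet{kramer}, removes this waste. The \textit{multiscale scheme} does the following for each level $j<\lceil\log^2M\rceil$:
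\begin{enumerate}
\item Set $L_j:=\Pi\big((e^{-j-1},e^{-j}]\big)$ and $M_j:=\lfloor M/((j+1)(j+2))\rfloor$.
\item Draw $M_j$ independent scales from the restriction of $\Pi/L_j$ to that level, and set $\eta=Y/h$ for each.
\item Use these frequencies in $M_j$ Fourier factors with variance $L_j/M_j$.
\end{enumerate}
At most $M$ features are used in total.

\begin{thm}\label{thm:multiscale}
Let $\lambda^2<2$. There is a constant $C$, depending only on $\lambda$, such that the multiscale scheme satisfies:
\[
\forall\,H\in[0,1/4],\ \forall\,M\ge C,\qquad\dist(Z_M,Z[K_H])\le C/M .
\]
\end{thm}

The proof is in Appendix~\ref{app:multiscale}. The case $H=0$ is included, so the scheme also simulates the multifractal measure itself.

\section{Conclusion and prospects}\label{sec:conclusion}

Once normalized one by one, random Fourier features act on a log-normal measure like a relative change of covariance of order $L/M$. The number of features required is then governed by the sensitivity of the Gaussian model to its intermittency. For the Log S-fBM model and the moments considered here, this gives the exponents $1$, $4/3$ and $2$.

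The results are theoretical. They count features, and do not include the cost of the time quadrature. They concern the use of RFF for the log-volatility, and do not cover leverage or Volterra equations with kernel $\hat K_M$. For $\lambda^2\ge2$, the lower bounds concern fractional moments only. Extending them to the distance $\dist$, and removing the logarithms at $\lambda^2=2$, remain open.

\appendix
\bigskip\noindent
Below, $c$ and $C$ denote positive constants whose values can differ between occurrences.

\section{The comparison inequality}\label{app:comparison}

\subsection{Moments of one factor}

Fix an admissible correlation $\rho$, a variance $v\le1$ and a probability measure $\nu$. Let $F$ be either the Fourier factor \eqref{eq:factor} or the \textit{Gaussian factor} $\exp(G_{v\rho}-v/2)$. Put:
\begin{gather*}
u:=\int F\,d\nu-1,\qquad J:=\max\Big(1+u,\frac1{1+u}\Big),\qquad c_k:=\int e^{ik\eta\cdot t}\,\nu(dt),\qquad \bar\rho(t):=\int\rho(t-s)\,\nu(ds),\\
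q:=\int\bar\rho\,d\nu,\qquad q_1:=\int\bar\rho^{\,2}\,d\nu,\qquad q_2:=\iint\rho(t-s)^2\,\nu(ds)\nu(dt).
\end{gather*}
Then $\E u=0$, $|c_k|\le1$ and $\E|c_k|^2=\iint\rho(k(t-s))\,\nu(ds)\nu(dt)$. By admissibility:
\begin{equation}\label{eq:ck}
\E|c_1|^2=q,\qquad\E|c_k|^2\le q,\qquad \max(q_1,q_2,q^2)\le q .
\end{equation}

\begin{lem}\label{lem:moments}
Up to errors bounded by a universal multiple of $v^{5/2}q$, the moments of $u$ are:
\[
\begin{array}{c|cc}
 &\text{Fourier factor}&\text{Gaussian factor}\\ \hline
\E u^2\rule{0pt}{12pt}& vq+v^2\,\E R^4\,\big(\tfrac18\E|c_2|^2-\tfrac12q\big)& vq+\tfrac12v^2q_2\\[3pt]
\E u^3& \tfrac34v^2\,\E R^4\;\E\operatorname{Re}(c_1^2\bar c_2)&3v^2q_1\\[3pt]
\E u^4& \tfrac32v^2\,\E R^4\;\E|c_1|^4&3v^2q^2
\end{array}
\]
In both cases, $\E[|u|^jJ^n]\le C_n\,v^{j/2}q$ for $j\in\{4,5\}$ and every $n\ge1$.
\end{lem}

\begin{proof}
\textit{Fourier factor.} Let $x=aR$ and $r_k=I_k(x)/I_0(x)$. The Fourier series of $e^{x\cos\theta}$ gives $u=\sum_{k\ge1}u_k$ with $u_k=2r_k\operatorname{Re}(e^{ik\phi}c_k)$. The power series of $I_k$ gives, uniformly in $x\ge0$:
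\[
0\le r_k\le\frac{(x/2)^k}{k!},\qquad r_1=\frac x2-\frac{x^3}{16}+O(x^5),\qquad r_2=\frac{x^2}8+O(x^4).
\]
Put $S:=\sum_{k\ge1}2^{-k}|c_k|\le1$. This variable is independent of $(R,\phi)$, and $\E S^2\le q$ by \eqref{eq:ck}. We have:
\begin{equation}\label{eq:ubound}
|u_k|\le2Sx^k/k!,\qquad |u|\le2Sxe^x,\qquad J\le e^{2x}.
\end{equation}
Since $R$ has Gaussian tails, $\E[x^je^{nx}]\le C_{j,n}v^{j/2}$. The last claim follows.

Now expand $u^j$ for $j=2,3,4$. The products $u_{k_1}\cdots u_{k_j}$ with $\sum k_i\ge5$ add up to $O(x^5e^{4x}S^2)$. Among the other products, the only ones with a nonzero average over $\phi$ are $u_1^2$, $u_2^2$, $u_1^2u_2$ (which occurs three times) and $u_1^4$. Their averages are respectively:
\[
2r_1^2|c_1|^2,\qquad2r_2^2|c_2|^2,\qquad2r_1^2r_2\operatorname{Re}(c_1^2\bar c_2),\qquad6r_1^4|c_1|^4 .
\]
Inserting the expansions of $r_1$ and $r_2$, with $x^2=2vR^2$, gives the first column.

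\textit{Gaussian factor.} Let $g_{ik}=e^{v\rho(t_i-t_k)}-1$, so that $0\le g_{ik}\le2v\rho(t_i-t_k)$. By inclusion--exclusion, $\E\prod_{i\le j}(F(t_i)-1)$ is the sum of $\prod_{\{i,k\}\in\Gamma}g_{ik}$ over the graphs $\Gamma$ on $\{1,\dots,j\}$ without isolated vertices. After integration against $\nu^{\otimes j}$, a graph with at least three edges contributes $O(v^3q)$. What remains is one edge for $j=2$, three paths for $j=3$ and three matchings for $j=4$. This gives the second column.

Hypercontractivity \citep[Chapter~5]{janson} yields $\|u\|_{\mathcal L^{10}}^2\le\iint(e^{9v\rho}-1)\,d\nu\,d\nu\le Cvq$. By Jensen's inequality, $\E J^{2n}\le\E F(0)^{2n}+\E F(0)^{-2n}\le C_n$. The last claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:comparison}}

\textbf{Claim 1.} If $\Psi\in\mathcal C_B$, then $\Psi''(z)\le\Psi''(1)\max(z,1/z)^B$. In particular, all expectations below are finite. Taylor's formula gives:
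\[
\Big|\Psi(1+u)-\sum_{j=0}^3\Psi^{(j)}(1)\frac{u^j}{j!}\Big|\le B^2\,\Psi''(1)\,u^4J^{B+2}.
\]
Set $\Delta(F):=(\E\Psi(1+u)-\Psi(1))/\Psi''(1)$. By Lemma~\ref{lem:moments} and \eqref{eq:ck}, there is $C_B\ge1$ such that, for both kinds of factors:
\[
\big|\Delta(F)-vq/2\big|\le C_Bv^2q .
\]
Take $A=8C_B$, assume $Av\le1/2$, and let $v^\pm=(1\pm Av)v$. Then $v^\pm\le1$ and
$|v^\pm-v|/2=4C_Bv^2\ge C_B(v^2+(v^\pm)^2)$. Let $F$ be the Fourier factor with variance $v$, and let $F^\pm$ be the Gaussian factors with variances $v^\pm$. We obtain, for every $\nu$ and every $\Psi\in\mathcal C_B$:
\begin{equation}\label{eq:onestep}
\Delta(F^-)\le\Delta(F)\le\Delta(F^+).
\end{equation}

Now replace $F_1,\dots,F_M$ successively by independent Gaussian factors $F_1^\pm,\dots,F_M^\pm$. At step $m$, condition on the other $M-1$ factors. Let $P$ be their product, $Z'=\int P\,d\sigma$ and $\nu=P\sigma/Z'$. The total mass is $Z'\int F_m\,d\nu$, and the function $z\mapsto\Psi(Z'z)$ belongs to $\mathcal C_B$. So \eqref{eq:onestep} applies at every step. After $M$ steps the mass has the law of $Z[K^\pm]$, which proves \eqref{eq:sandwich}.

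\medskip\noindent
\textbf{Claim 2.} Take $\Psi(z)=z^p/(p(p-1))$, which is a negative multiple of $z^p$. The second inequality in \eqref{eq:strict} follows from Claim 1. For the first, put $b_3=2-p$ and $b_4=(2-p)(3-p)$. Taylor's formula at the next order and Lemma~\ref{lem:moments} give:
\[
\Delta(F)=\tfrac12\E u^2-\tfrac{b_3}6\E u^3+\tfrac{b_4}{24}\E u^4+O(v^{5/2}q).
\]
For the Fourier factor, this reads:
\[
\Delta(F)=\frac{vq}2+\frac{v^2\,\E R^4}{16}\,\E\Big[-4|c_1|^2+|c_2|^2-2b_3\operatorname{Re}(c_1^2\bar c_2)+b_4|c_1|^4\Big]+O(v^{5/2}q).
\]
Since $c_2-c_1^2=\int(e^{i\eta\cdot t}-c_1)^2\,\nu(dt)$, we have $|c_2-c_1^2|\le1-|c_1|^2$. Hence $\operatorname{Re}(c_1^2\bar c_2)\ge2|c_1|^4-|c_1|^2$. Moreover $4b_3-b_4=(2-p)(1+p)\ge2$, $\E|c_1|^4\ge q^2$ and $\E R^4\ge1$. With \eqref{eq:ck}, we get:
\begin{equation}\label{eq:DF}
\Delta(F)\le\frac{vq}2-\frac{v^2}{16}\big((2p-1)q+2q^2\big)+O(v^{5/2}q).
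\end{equation}
For the Gaussian factor $F'$ with variance $v'=(1-cv)v$:
\[
\Delta(F')=\frac{v'q}2+v'^2\Big(\frac{q_2}4-\frac{b_3q_1}2+\frac{b_4q^2}8\Big)+O(v^{5/2}q).
\]
We have $q_2-2q_1+q^2=\iint\big(\rho(t-s)-\bar\rho(s)-\bar\rho(t)+q\big)^2d\nu\,d\nu\ge0$ and $b_4\ge2$. Also $\bar\rho(t)=\E[G_\rho(t)\int G_\rho\,d\nu]\le\sqrt q$, so that $q_1\le q^{3/2}$. Therefore:
\begin{equation}\label{eq:DG}
\Delta(F')\ge\frac{v'q}2-\frac{1-p}2\,v^2q^{3/2}+O(v^{5/2}q).
\end{equation}
Subtract \eqref{eq:DF} from \eqref{eq:DG} and use $2q-8(1-p)\sqrt q\ge-8(1-p)^2$:
\[
\Delta(F')-\Delta(F)\ge\frac{v^2q}{16}\Big(2p-1-8(1-p)^2-8c-C\sqrt v\Big).
\]
For $p\in(3/4,1)$ we have $2p-1>8(1-p)^2$. So the right-hand side is nonnegative when $c$ and $v$ are small enough, depending only on $p$. The replacement argument then gives $\E\Psi(Z_M)\le\E\Psi(Z[(1-cv)K])$, as required.\cqfd

\subsection{Proof of Corollary~\ref{cor:distance}}

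For $f\in\mathcal F$, let $\Psi_\pm(z)=-3\log z\pm f(\log z)$. Then $z^2\Psi_\pm''\ge1$, $|z^3\Psi_\pm'''|\le12$ and $|z^4\Psi_\pm''''|\le42$, so $\Psi_\pm\in\mathcal C_{12}$. Apply the upper bound in \eqref{eq:sandwich} to $\Psi_\pm$, and then the lower bound to $-\log$:
\[
\big|\E f(\log Z_M)-\E f(\log Z[K^+])\big|\le3\big(\E\log Z_M-\E\log Z[K^+]\big)\le3\big(\E\log Z[K^-]-\E\log Z[K^+]\big).
\]
The identity function belongs to $\mathcal F$, and the claim follows.\cqfd

\section{Error of the RFF schemes}\label{app:error}

\subsection{Supporting results}

Given a random mass $Z=\int P\,d\sigma$, we write $\langle g\rangle$ for the average of $g(t-s)$ over two independent points with law $P\sigma/Z$. We use two classical facts.

\textit{Interpolation} \citep{kahane}. Let $K_s=(1-s)K+sK'$ and $Z_s=Z[K_s]$. If $\Psi''$ is continuous and grows at most like a power at $0$ and $\infty$, then:
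\begin{equation}\label{eq:kahane}
\frac d{ds}\E\Psi(Z_s)=\frac12\E\big[Z_s^2\,\Psi''(Z_s)\,\langle K'-K\rangle\big].
\end{equation}
In particular, $K\le K'$ implies $\E\Psi(Z[K])\le\E\Psi(Z[K'])$ for convex $\Psi$. This is Kahane's inequality.

\textit{Moments} \citep[Section~2]{rv}. Let $K$ satisfy the bound in $\boldsymbol{\mathcal H}$, let $\mu$ be the measure \eqref{eq:measure}, and let $1<\beta<\min(2,2d/\gamma^2)$. With $\xi=(\beta-1)(d-\gamma^2\beta/2)>0$, every cube $Q\subset[0,1]^d$ of side $h$ satisfies:
\begin{equation}\label{eq:gmc}
\E\,\mu(Q)^\beta\le Ch^{d+\xi},\qquad\E\,\mu([0,1]^d)^{-1}\le C .
\end{equation}
These bounds are stated there for the subcritical chaos. They pass to $K$ by Kahane's inequality, with constants depending only on $(d,\gamma,b,\beta)$.

\begin{lem}\label{lem:overlap}
Let $\sigma$ be as in $\boldsymbol{\mathcal H}$ and let $\mu=P\,dt$ satisfy \eqref{eq:gmc}. With $\theta=\xi/(1+\beta)$:
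\begin{equation}\label{eq:overlap}
\forall\,h>0,\qquad\E\langle\one_{|\cdot|\le h}\rangle\le Ch^\theta .
\end{equation}
If two continuous covariances $K$ and $K'$ satisfy the bound in $\boldsymbol{\mathcal H}$, then:
\begin{equation}\label{eq:shells}
\dist(Z[K],Z[K'])\le C\sum_{j\ge0}e^{-\theta j}\sup_{\mathcal S_j}|K-K'|,\qquad\mathcal S_j:=\big\{e^{-j-1}<|t|/\sqrt d\le e^{-j}\big\}.
\end{equation}
\end{lem}

\begin{proof}
We may assume that $1/h$ is an integer. Divide $[0,1]^d$ into cubes $Q$ of side $h$, and let $\nu=P\sigma/Z$. Then $\langle\one_{|\cdot|\le h}\rangle\le3^d\sum_Q\nu(Q)^2\le3^d\sum_Q\nu(Q)^\beta$. Splitting according to whether $Z<y$, we get
$\E\langle\one_{|\cdot|\le h}\rangle\le Cy+Cy^{-\beta}h^\xi$. The choice $y=h^\theta$ gives \eqref{eq:overlap}.

For $\Psi(z)=f(\log z)$ with $f\in\mathcal F$, we have $|z^2\Psi''|\le2$. So \eqref{eq:shells} follows from \eqref{eq:kahane} and \eqref{eq:overlap}.
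\end{proof}

Finally, $I_0(x)=\prod_k(1+x^2/j_k^2)$, where the Bessel zeros $j_k$ satisfy $\sum j_k^{-2}=1/4$ and $\sum j_k^{-4}=1/32$. Hence, for $x>0$ and $\beta\ge1$:
\begin{equation}\label{eq:bessel}
\log I_0(x)<\frac{x^2}4,\qquad\log I_0(x)=\frac{x^2}4-\frac{x^4}{64}+O(x^6),\qquad\frac{I_0(\beta x)}{I_0(x)^\beta}\le e^{\beta(\beta-1)x^2/4}.
\end{equation}
The last bound uses $(1+y)^\beta\ge1+\beta y$ in each factor.

\subsection{Proof of Theorem~\ref{thm:subcritical}}

Let $v=L/M$, so that $K^\pm=(1\pm Av)K$. For small $v$, these kernels satisfy $\boldsymbol{\mathcal H}$ with slightly larger, fixed values of $\gamma$ and $b$. On $\mathcal S_j$, the kernels $K^-$, $K$ and $K^+$ differ by at most $Cv(j+1)$. Claim 1 follows from Corollary~\ref{cor:distance} and \eqref{eq:shells}.

For Claim 2, it remains to show that $U:=\E[f(\log Z_M)\mid\eta_1,\dots,\eta_M]$ has variance at most $Cv$. Let $U_m$ be the same quantity with the $m$th factor removed. It does not depend on $\eta_m$, so the Efron--Stein inequality gives $\operatorname{Var}U\le\sum_m\E(U-U_m)^2$.

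Write $Z_M=Z'(1+u)$, with $Z'$, $\nu$ and $S$ as in Appendix~\ref{app:comparison}. We average $f(\log Z_M)-f(\log Z')$ over $(R_m,\phi_m)$. The term linear in $u$ vanishes. The remainder is at most $u^2J^2$, whose average is at most $CvS^2$ by \eqref{eq:ubound}. Hence:
\[
\E(U-U_m)^2\le Cv^2\,\E S^4\le Cv^2\,\E\langle\rho\rangle,
\]
where $\rho=K/L$ and $\langle\cdot\rangle$ refers to the product of the other $M-1$ factors. This product satisfies \eqref{eq:gmc}. To see it, apply \eqref{eq:sandwich} to $z^\beta$ and $1/z$, with $\sigma$ uniform on a cube. Lemma~\ref{lem:overlap} then gives $\E\langle K\rangle\le C$. Therefore $\operatorname{Var}U\le CMv^2/L=Cv$.\cqfd

\subsection{Proof of Proposition~\ref{prop:standard}}

Write $\log\Xi=\sum_m\zeta_m$ with $\zeta_m=\log I_0(aR_m)-v/2$ and $a^2=2v=2L/M$. The power series of $I_0$ gives $\E e^{\zeta_m}=1$. By \eqref{eq:bessel}:
\begin{equation}\label{eq:zeta}
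\zeta_m=\frac v2(R_m^2-1)-\frac{v^2}{16}R_m^4+O(v^3R_m^6),\qquad\E\zeta_m=-\frac{v^2}8+O(v^3).
\end{equation}

\noindent\textbf{Claim 1.} Given the amplitudes, $Z_M$ has mean one. So $\E\sqrt{Z_M^{\std}}\le\E\sqrt\Xi=e^{-M\psi(v)}$, where $\psi(v)=-\log\E e^{\zeta_1/2}$. The function $\psi$ is continuous, and it is positive by Jensen's inequality. By \eqref{eq:zeta}, $\psi(v)\sim v^2/32$ as $v\to0$. Since $I_0(x)\le e^x$ and $\E e^{aR/2}\le C(1+a)e^{a^2/16}$, we have $\liminf_{v\to\infty}\psi(v)/v\ge1/8$. Hence $\psi(v)\ge c\min(v^2,v)$, which is the claim.

\medskip\noindent\textbf{Claim 2.} In view of Theorem~\ref{thm:subcritical}, and since $L$ is large, it suffices to show that $\dist(Z_M^{\std},Z_M)$ has order $Mv^2=L^2/M$ for small $v$. The lower bound follows from \eqref{eq:zeta} with $f(y)=y$.

For the upper bound, add the $\zeta_m$ to $\log Z_M$ one at a time, conditioning at step $m$ on the other features. The change in $f$ is $\zeta_mf'(y+\log(1+u))+O(\zeta_m^2)$, where $y$ is fixed by the conditioning. With $x=aR_m$, we have $|\log(1+u)|\le2x$. Jensen's inequality gives $-x^2/4\le\E[\log(1+u)\mid R_m]\le0$. Thus $\E[f'(y+\log(1+u))\mid R_m]=f'(y)+O(x^2)$. By \eqref{eq:zeta}, each step changes the expectation by $O(v^2)$.\cqfd

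\section{Error of the RFF schemes: the S-fBM kernel}

\subsection{Supporting results}

From \eqref{eq:mixture}, for $0\le\alpha\le1/2$:
\begin{equation}\label{eq:Kbounds}
K_H(t)\le\lambda^2\log_+\frac1{|t|}+\lambda^2,\qquad
\lambda^2\ell e^{-\alpha\ell}\le K_H^{(\ell)}(0),\qquad
K_H^{(j+1)}(0)\le\lambda^2\Big(\int_0^je^{-\alpha y}dy+3\Big).
\end{equation}
In particular, $\boldsymbol{\mathcal H}$ holds uniformly in $H$ when $\lambda^2<2$. The next lemma is a truncated second moment estimate in the spirit of \citet{berestycki}. It needs only pairwise independence.

\begin{lem}\label{lem:truncation}
Let $W_j$ and $W_{j+1}$ be nonnegative random fields on $[0,1]$, and let $X=W_{j+1}-W_j$. Suppose that $W_j$ is measurable with respect to a $\sigma$-field $\mathcal G$. Suppose also that, given $\mathcal G$, each $X(t)$ is centered, and $X(s)$ and $X(t)$ are independent whenever $|s-t|\ge e^{-j}$. For $\beta\in(1,2]$, put $\varepsilon_j:=e^{-(\beta-1)j}\sup_t\E W_{j+1}(t)^\beta$. If the density of $\sigma$ is at most $\Lambda$, then:
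\[
\E\Big|\int X\,d\sigma\Big|\le4\varepsilon_j+2\sqrt{\Lambda\varepsilon_j}.
\]
\end{lem}

\begin{proof}
We have $\E|X|^\beta\le\E W_{j+1}^\beta+\E W_j^\beta\le2\E W_{j+1}^\beta$. Write $X=X'+X''$ with $X'=X\one_{|X|\le e^j}$, and center both parts given $\mathcal G$. The second part contributes at most $2\sup_t\E|X''(t)|\le4\varepsilon_j$. For the first part, only pairs with $|s-t|<e^{-j}$ are correlated. So its integral has second moment at most $2\Lambda e^{-j}\sup_t\E X'(t)^2\le4\Lambda\varepsilon_j$.
\end{proof}

The lemma applies to the densities $W_j$ of the Gaussian measures with kernels $K_H^{(j)}$, because the covariance of level $j$ vanishes at distances of at least $e^{-j}$.

\subsection{Proof of Theorem~\ref{thm:thresholds}}\label{app:thresholds}

Write $K=K_H$ and $v=L/M$, which has order $1/(MH)$. For any kernel $K'$, let $D(K'):=-\frac1p\log\E Z[K']^p\ge0$. This quantity is nondecreasing in $K'$ by Kahane's inequality. By \eqref{eq:strict}:
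\begin{equation}\label{eq:ED}
D(K)-D((1-cv)K)\le\mathcal E_p/p\le D(K)-D((1-Cv)K).
\end{equation}
Let $\tilde\E_s$ denote expectation with respect to the density $Z[sK]^p/\E Z[sK]^p$. By \eqref{eq:kahane}:
\begin{equation}\label{eq:Dprime}
\frac d{ds}D(sK)=\frac{1-p}2\,\tilde\E_s\langle K\rangle .
\end{equation}

\noindent\textbf{The case $\lambda^2<2$.} It suffices to show that $\tilde\E_s\langle K\rangle$ has order one for $s\le1$. Two independent points fall in the same half of $[0,1]$ with probability at least $1/2$. So $\langle K\rangle\ge K(1/2)/2\ge c$.

For the upper bound, let $Z=Z[sK]$. By \eqref{eq:gmc}, $\E Z^p\ge(\E Z^{-1})^{-p}\ge c$. By H\"older's inequality and \eqref{eq:overlap}, $\E[Z^p\langle\one_{|\cdot|\le h}\rangle]\le Ch^{\theta(1-p)}$. Summing over $h=e^{-j}$ gives $\tilde\E_s\langle K\rangle\le C$.

\medskip\noindent\textbf{The case $\lambda^2>2$.} The upper bound follows from $\langle K\rangle\le L$. For the lower bound, we show that $\Omega:=\tilde\E_s\langle sK\rangle\ge c/H$ for $s\le1$ close to $1$.

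Let $\ell=\lceil\epsilon/\alpha\rceil$. Write the Gaussian field as a sum $G+G'$ of independent fields, where $G$ has covariance $sK^{(\ell)}$ and variance $V$. By \eqref{eq:Kbounds}, we can fix $\epsilon>0$ so that $V\ge(2+c)\ell$ for $s$ close to $1$ and $H$ small.

We have $\E(G(t)-G(t'))^2\le Ce^\ell|t-t'|$. So the oscillation of $G$ on an interval of length $e^{-\ell}$ is sub-Gaussian with bounded constants. Using a grid of mesh $e^{-\ell}$, we obtain for small $H$:
\begin{equation}\label{eq:sup}
\E\sup_{[0,1]}G\le\sqrt{2V\ell}+C\sqrt\ell\le(1-c)V .
\end{equation}
Let $\nu$ be the normalized random measure. Gaussian integration by parts gives:
\[
\tilde\E_s\sup_{[0,1]}G\ \ge\ \tilde\E_s\int G\,d\nu\ =\ V-(1-p)\,\tilde\E_s\langle sK^{(\ell)}\rangle\ \ge\ V-\Omega .
\]
On the other hand, the gradient of $\log Z[sK]$ has squared Cameron--Martin norm $\langle sK\rangle$. By the Gaussian logarithmic Sobolev inequality, the relative entropy of the tilted law is at most $p^2\Omega/2$. By Gaussian concentration, $\log\E e^{y(\sup G-\E\sup G)}\le y^2V/2$ for all $y$; see \citet{ledoux} for both facts. The entropy inequality then gives $\tilde\E_s\sup G\le\E\sup G+\sqrt{V\Omega}$.

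With \eqref{eq:sup}, we conclude that $cV\le\Omega+\sqrt{V\Omega}$. Hence $\Omega\ge cV\ge c/H$.

\medskip\noindent\textbf{The case $\lambda^2=2$.} We proceed in four steps.

\textit{Step 1: a Lipschitz bound.} For any continuous covariance $K'$, the function $g(y)=D(y^2K')$ is nonnegative on $\R$. The function $y^2K'(0)/2-g(y)=\frac1p\log\E\big(\int e^{yG_{K'}}d\sigma\big)^p$ is convex by H\"older's inequality. So $g''\le K'(0)$, and together with $g\ge0$ this gives $g'^2\le2K'(0)g$. Therefore:
\begin{equation}\label{eq:lip}
\sqrt{D(K')}-\sqrt{D(sK')}\le(1-s)\sqrt{K'(0)},\qquad0\le s\le1 .
\end{equation}

\textit{Step 2: the chaos near criticality.} \citet[Corollary~1.2]{remy} compute the moments of $Z[\tau K_0]$ for $\tau<1$; their parameter $\gamma^2/4$ is our $\tau$. For fixed $p<1$, the moment equals $\Gamma(1-\tau)^{-p}$ times a function of $\tau$ that stays continuous and positive up to $\tau=1$. Thus:
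\begin{equation}\label{eq:RZ}
c(1-\tau)^p\le\E Z[\tau K_0]^p\le C(1-\tau)^p,\qquad1/2\le\tau<1 .
\end{equation}
Adding a constant $b$ to a kernel adds $(1-p)b/2$ to $D$. So \eqref{eq:Kbounds}, \eqref{eq:RZ} and Kahane's inequality give:
\begin{equation}\label{eq:Dupper}
D(sK)\le\log\frac C{1-s},\qquad1/2\le s<1 .
\end{equation}
Taking $s=1-L^{-1/2}$ in \eqref{eq:lip} and \eqref{eq:Dupper}, we get $D(K)\le\log L$ for small $H$. Equivalently, $\E Z[K]^p\ge L^{-p}$.

\textit{Step 3: truncation.} Put:
\[
\delta:=(300\,\alpha\log L)^{1/3},\qquad\ell:=\lceil\delta/\alpha\rceil,\qquad\tau:=e^{-\alpha\ell}.
\]
For small $H$ we have $\delta\le1$ and $\delta/3\le1-\tau\le2\delta$. Let $j\ge\ell$. By \eqref{eq:Kbounds} and the inequality $(1-e^{-\delta})/\delta\le1-\delta/3$, both $K^{(j+1)}(0)$ and $\tau K_0^{(j+1)}(0)$ are at most $2(1-\delta/3)j+6$.

Apply Lemma~\ref{lem:truncation} to these two kernels with $\beta=1+\delta/6$. The formula for log-normal moments gives $\varepsilon_j\le Ce^{-\delta^2j/36}$. The bounds of the lemma, summed over $j\ge\ell$, are at most $C\delta^{-2}e^{-\delta^2\ell/72}\le L^{-3}$. Since $|x^p-y^p|\le|x-y|^p$, we obtain:
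\begin{equation}\label{eq:trunc}
\E Z[K^{(\ell)}]^p\le\E Z[K]^p+L^{-3p},\qquad\E Z[\tau K_0^{(\ell)}]^p\le\E Z[\tau K_0]^p+L^{-3p}.
\end{equation}

\textit{Step 4: conclusion.} Step 2 and the first bound in \eqref{eq:trunc} give $D(K)\le D(K^{(\ell)})+CH$. By \eqref{eq:ED}, monotonicity, and \eqref{eq:lip} applied to $K^{(\ell)}$:
\[
\mathcal E_p/p\le D(K^{(\ell)})-D\big((1-Cv)K^{(\ell)}\big)+CH\le Cv\sqrt{\ell\log L}+CH .
\]
As $\ell\le CH^{-2/3}\log^{1/3}(1/H)$, this is the stated upper bound.

For the lower bound, note that $K\ge\tau K_0^{(\ell)}$ by \eqref{eq:mixture}. The second bound in \eqref{eq:trunc} and \eqref{eq:RZ} give $\E Z[K]^p\le C\delta^p$, that is, $D(K)\ge\log(c/\delta)$. By \eqref{eq:ED} and \eqref{eq:Dupper}, $\mathcal E_p\ge p\log(cv/\delta)$, which is the stated lower bound.\cqfd

\subsection{Proof of Theorem~\ref{thm:limits}}\label{app:limits}

By the Laplace functional criterion, it suffices to prove convergence in law of the integral of each continuous positive probability density $w$ on $[0,1]$. In this proof we take $\sigma=w\,dt$.

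\medskip\noindent\textbf{Claim 1, $\kappa=\infty$.} On $\mathcal S_j$ we have $|K_H-K_0^{(\ell)}|\le CH(j+1)^2+C(j+1)\one_{j\ge\ell}$. Apply \eqref{eq:shells} and let $\ell\to\infty$. The variables $\log Z[K_0^{(\ell)}]$ converge almost surely and are uniformly integrable by \eqref{eq:gmc}. We obtain $\dist(Z[K_H],Z[K_0])\le CH$, and Theorem~\ref{thm:subcritical} gives the claim.

\medskip\noindent\textbf{Claim 1, $\kappa<\infty$.} Let $W_j$ be the product of the factors with scale $h>e^{-j}$. We first show that, uniformly in $H$ and $M$:
\begin{equation}\label{eq:uniform}
\E\Big|Z_M-\int W_\ell\,d\sigma\Big|\le Ce^{-c\ell}.
\end{equation}
Consider a feature with a given scale $h\le|s-t|$. The pair $(\eta s+\phi,\eta t+\phi)$ is uniform modulo $2\pi$. Indeed, its Fourier coefficient of index $(k,k')$ vanishes unless $k'=-k$, and then equals $(1-|k||s-t|/h)_+$, which is zero for $k\ne0$. So Lemma~\ref{lem:truncation} applies, with $\mathcal G$ generated by all scales, all amplitudes, and the features with $h>e^{-j}$.

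Fix $\epsilon>0$ with $(1+\epsilon)^2\lambda^2<2$. If $\beta\in(1,1+\epsilon)$ is close enough to $1$, then:
\begin{equation}\label{eq:besselglobal}
\forall\,x\ge0,\qquad I_0(\beta x)/I_0(x)^\beta\le1+(1+\epsilon)\beta(\beta-1)x^2/4 .
\end{equation}
To see this, choose $x_0$ such that $e^x/I_0(x)\le x^2/4$ for $x\ge x_0$. For these $x$, the left-hand side is at most $(e^x/I_0(x))^{\beta-1}\le1+(\beta-1)x^2/4$. For $x\le x_0$, use \eqref{eq:bessel} and take $\beta-1$ small.

By \eqref{eq:besselglobal}, a factor with any variance $v$ satisfies $\E F(t)^\beta\le1+(1+\epsilon)\beta(\beta-1)v/2$. Each feature enters $W_{j+1}$ independently, with probability $K_H^{(j+1)}(0)/L$. With \eqref{eq:Kbounds}, this gives:
\[
\E W_{j+1}(t)^\beta\le\exp\big((1+\epsilon)\beta(\beta-1)\lambda^2(j+3)/2\big).
\]
So $\varepsilon_j$ decays geometrically, which proves \eqref{eq:uniform}. The same moment bound holds for the Poisson product. Hence \eqref{eq:uniform} holds for $\mu^{(\kappa)}$ too, and this measure has expected mass one.

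Now fix $\ell$. If $\kappa\in(0,\infty)$, the scales in $(e^{-\ell},1]$ form a binomial process that converges to the Poisson process with intensity $2\kappa(dh/h+\delta_1)$, and $v\to\lambda^2/(2\kappa)$. If $\kappa=0$, then $W_\ell=1$ with probability tending to one. In both cases, \eqref{eq:uniform} gives the stated limit.

It remains to distinguish $\mu^{(\kappa)}$ from $\mu^*$. Let $r=e^{-\ell}$, and let $\mu'$ be the measure generated by the Poisson features with $h<r$. By scaling, $\mu'([0,r])/r$ has a law that does not depend on $r$, and it has mean one. So it is at least $1$ with a fixed positive probability. On this event, let $\nu$ be the normalized restriction of $\mu'$ to $[0,r]$. Jensen's inequality gives:
\[
\log\frac{\mu^{(\kappa)}([0,r])}r\ge\sum_{h>r}aR\int\cos(\eta t+\phi)\,\nu(dt)-\sum_{h>r}\log I_0(aR).
\]
Given $\mu'$, both sums have variance $O(\ell)$, and the first is centered. The second has mean $\chi\lambda^2(\ell+1)/2$, where $\chi=4\E\log I_0(aR)/a^2<1$ by \eqref{eq:bessel}. Thus, for $\chi<\chi'<1$:
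\[
\liminf_{\ell\to\infty}\Prob\big(\mu^{(\kappa)}([0,r])\ge re^{-\chi'\lambda^2\ell/2}\big)>0 .
\]
For $\mu^*$, this probability tends to zero. Indeed, by exact scale invariance \citep{bacry}, $\mu^*([0,r])$ has the law of $re^{\lambda\sqrt\ell N-\lambda^2\ell/2}\mu^*([0,1])$, with $N$ an independent standard Gaussian variable.

\medskip\noindent\textbf{Claim 2.} The case $\kappa'=0$ follows from Claim 1 of Proposition~\ref{prop:standard}. If $\kappa'>0$, then $v\to0$ and $Mv^2/4\to\varsigma^2$, where $\varsigma=0$ if $\kappa'=\infty$. By \eqref{eq:zeta} and the central limit theorem, $\log\Xi$ converges in law to $\varsigma N-\varsigma^2/2$. Together with Claim 1, this settles the case $\kappa'=\infty$.

For $0<\kappa'<\infty$, condition on the amplitudes, which determine $\Xi$. The factors then have fixed amplitudes and variances $v_m=vR_m^2$. Since $v\log M\to0$, we have $\max_mv_m\to0$ in probability. Also $\sum_mv_m/L\to1$ in probability. Hence $K^\pm=s^\pm K_H$ with $s^\pm\to1$ in probability. By Corollary~\ref{cor:distance}, \eqref{eq:shells} and the case $\kappa=\infty$, the conditional law of $Z_M$ converges in probability to the law of $Z[K_0]$. So $\Xi$ and $Z_M$ are asymptotically independent, and \eqref{eq:Xi} gives the claim. The limit differs in law from $\mu^*$, because the mean of its log-mass is lower by $\varsigma^2/2$.\cqfd

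\subsection{Proof of Theorem~\ref{thm:multiscale}}\label{app:multiscale}

Let $n=\lceil\log^2M\rceil$. The correlation of each level is a mixture of triangular kernels, so it is admissible. We have $L_i\le3\lambda^2$. For large $M$, the factors of a level $i<n$ therefore have variance at most $C(i+2)^2/M$, which is uniformly small. So Corollary~\ref{cor:distance} applies, and $K^\pm$ satisfy $\boldsymbol{\mathcal H}$ with constants depending only on $\lambda$.

Only the levels $i\le j$ contribute on $\mathcal S_j$. Thus, for every $\ell\ge n$:
\[
\sup_{\mathcal S_j}\Big(|K^+-K^-|+|K^+-K_H^{(\ell)}|\Big)\le\frac{C(j+2)^3}M+C(j+1)\one_{j\ge n}.
\]
By Corollary~\ref{cor:distance} and \eqref{eq:shells}:
\[
\dist\big(Z_M,Z[K_H^{(\ell)}]\big)\le\frac CM+Cne^{-\theta n}\le\frac CM .
\]
As $\ell\to\infty$, the variables $\log Z[K_H^{(\ell)}]$ converge almost surely to $\log Z[K_H]$, and they are uniformly integrable by \eqref{eq:gmc}. The bound passes to the limit.\cqfd

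\end{document}
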